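# Gauss or Lobatto: the quadrature rules selected by $\ell^p$-quasi-norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the $\ell^p$-quasi-norm of the weights, $0<p<1$, has been proposed as a way to compute sparse positive quadrature rules. We determine which rule it selects when the integrands are the polynomials of degree at most $2n-1$ on an interval. For every $n$ and $p$, the global minimizer is either the $n$-point Gauss rule or the $(n+1)$-point Lobatto rule. The Gauss rule wins for all $n$ when $p\le3/5$. For large $n$ the minimizer switches once, from Gauss to Lobatto, at an exponent converging to a constant $p^*\approx0.74$. In particular, in high degree the rule whose weights have least entropy is Lobatto's, although Gauss's has fewer nodes. The results extend to tensor-product exactness on cubes and to fine grids of candidate nodes.

**Keywords:** sparse quadrature rules, $\ell^p$ minimization, Gauss quadrature, Lobatto quadrature, minimum entropy.

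## 1 Background and motivations

A sparse quadrature rule is a nonnegative solution, with few nonzero entries, of a system $Aw=b$ of exactness conditions on a set of candidate nodes. Exactness for constants fixes $\sum_iw_i$, so the $\ell^1$-norm cannot distinguish between exact rules. Manucci, Aguado and Borzacchiello [1] therefore proposed the problem

$$\min\|w\|_{\ell^p}\quad\text{subject to}\quad\|Aw-b\|_2\le\epsilon,\quad w\ge0,\tag{1}$$

with $0<p<1$, and treated it with the FOCUSS algorithm. Their experiments favour large $p$, which needs fewer iterations. They bound the integration error, but do not identify the rule that (1) selects. We ask this question in the classical case where the sparsest rule is known: does $\ell^p$ minimization find Gauss quadrature?

The extremal characterizations of the Gauss rule that we know concern other costs. It minimizes the first moment that is not prescribed, which is the basis of the linear programs of Ryu and Boyd [2]. More generally, the Gauss and Lobatto rules bound all positive rules on functions that are convex of the appropriate order [3, 4]. Riener and Schweighofer [5] showed that the Gauss rule also minimizes several functions of the nodes alone. These costs are linear in the rule or ignore the weights. The cost in (1) is concave and ignores the positions of the nodes.

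General results on $\ell^p$ minimization give only partial information. A minimizer is an extreme point, and the extreme points are all the rules with at most $2n$ nodes [6]. On a finite grid every vertex is a local minimizer, and the global problem is strongly NP-hard in general [7]. Minimizers are sparsest when $p$ is small enough, with a threshold that depends on the system [8]. To our knowledge, the minimizer for polynomial exactness has not been determined for any fixed $p$.

We show that it is always the Gauss or the Lobatto rule (Theorem 7), and that the choice between them undergoes a phase transition (Theorem 8). The proof combines the classical bound on the mass that a rule can place at one point [3, 9] with a polynomial minorant. The use of such minorants goes back to Markov and is familiar from linear programming bounds for energies [10]. The new ingredient is an inequality for Lagrange interpolation at the Gauss and Lobatto nodes taken together.

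## 2 Problem formulation

A *rule* is a measure $\nu=\sum_iw_i\delta_{y_i}$, with finitely many distinct nodes $y_i\in[-1,1]$ and weights $w_i>0$, such that $\nu(g)=\int_{-1}^1g\,dx$ for all polynomials $g$ of degree at most $2n-1$. We minimize

$$C_p(\nu)=\sum_iw_i^p\quad(0<p<1),\qquad C_1(\nu)=-\sum_iw_i\log w_i .$$

The entropy $C_1$ is the limit of $(C_p-2)/(1-p)$ as $p\to1$.

Let $P$ be the Legendre polynomial of degree $n$, with $P(1)=1$. Put $\lambda=n(n+1)$ and

$$S=P^2+\frac{(1-x^2)P_x^2}{\lambda},\qquad H=\frac{xPP_x}{\lambda},\qquad R=S-H,\qquad T=R+|H| .$$

Here $S$ is Sonin's function [11, §7.3]. The Gauss rule $\mathcal G$ uses the zeros of $P$, and the Lobatto rule $\mathcal L$ uses the zeros of $(1-x^2)P_x$. In both rules the weight at a node $x$ is $2/(\lambda S(x))$. Let $\mathcal Z$ be the set of these $2n+1$ nodes. We have $T\ge S$, with equality on $\mathcal Z$.

The functions $P^2,S,H,R$ are even. We regard them as polynomials in $v=\lambda(1-x^2)\in[0,\lambda]$, with $x\ge0$. Legendre's equation gives, with primes for derivatives in $v$,

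$$(P^2)'=-\frac H{x^2},\quad(vS)'=P^2,\quad2vR'=\frac H{x^2}-R,\quad2vH'=2P^2-R-2H-\frac H{x^2}.\tag{2}$$

In particular $S$ decreases and $vS$ increases.

Let $1=x_0>\dots>x_n=0$ be the nonnegative points of $\mathcal Z$, and let $0=v_0<\dots<v_n=\lambda$ be the corresponding values of $v$. Odd indices belong to $\mathcal G$ and even indices to $\mathcal L$. The sign of $H$ on $(v_k,v_{k+1})$ is $(-1)^k$. Set

$$u_j=1/S(v_j),\qquad m_j=2\ \ (j<n),\qquad m_n=1,\qquad c_j=(-1)^jm_j .$$

Thus $1=u_0<\dots<u_n$ are the weights multiplied by $\lambda/2$. The logarithmic derivatives of $P^2$ and $P_x^2$ at $v=0$ give

$$\sum_{j\text{ odd}}\frac{m_j}{v_j}=\frac12,\qquad\sum_{j\ge2\text{ even}}\frac{m_j}{v_j}=\frac14-\frac1{2\lambda}<\frac14 .\tag{3}$$

## 3 From $\ell^p$ minimization to a polynomial inequality

### 3.1 A bound on each weight

The first lemma is the classical maximal-mass bound, made explicit for the Legendre weight.

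**Lemma 1.** *We have $R>0$ on $[-1,1]$. For each $y\in[-1,1]$ there is a polynomial $h_y$ of degree at most $2n-1$, nonnegative on $[-1,1]$, with $h_y(y)=1$ and*

$$\int_{-1}^1h_y\,dx\le\frac2{\lambda T(y)} .$$

*The inequality is strict if $y\notin\mathcal Z$. Hence every rule satisfies $w_i\le2/(\lambda T(y_i))$, strictly if $y_i\notin\mathcal Z$.*

*Proof.* Let $t_j,\omega_j$ be the Gauss nodes and weights, and $l_j$ their Lagrange polynomials. Put

$$r(x)=\sum_j\frac{l_j(y)\,l_j(x)}{\omega_j(1+t_j)} .$$

Gauss quadrature gives $\int(1+x)r^2dx=r(y)>0$. Using $\sum_j(y-t_j)^{-1}=P_x/P$, its derivative, and Legendre's equation, we find

$$(1+y)r(y)=\frac{(1+y)P(y)^2}2\sum_j\frac{1-t_j}{(y-t_j)^2}=\frac{\lambda R+PP_x}2(y).$$

So for $y>-1$, a multiple of $(1+x)r^2$ equals $1$ at $y$ and has integral $2/(\lambda R+PP_x)(y)$. Reflection gives the same statement for $y<1$ with $\lambda R-PP_x$. Adding the two expressions shows that $R>0$. Choose the larger of them, and note that $|PP_x|\ge\lambda|H|$, strictly off $\mathcal Z$. ∎

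### 3.2 The interpolant

From now on $n\ge3$; smaller $n$ are treated in Section 6. Fix $0<p<1$, and let $Q$ be the polynomial of degree at most $2n$ in $x$ that interpolates $S^{1-p}$ on $\mathcal Z$. Our aim is to prove $Q\le T^{1-p}$.

By (2), $(vH)'(v_j)=S(v_j)/c_j$. Lagrange's formula for a polynomial $g$ of degree at most $n$ in $v$ therefore reads

$$g(v)=vH\sum_{j=0}^n\frac{c_ju_jg(v_j)}{v-v_j},\qquad\text{and in particular}\qquad Q=vH\sum_{j=0}^n\frac{c_ju_j^p}{v-v_j}.\tag{4}$$

Define the normalized Taylor remainder

$$\psi(r)=\int_1^r(r-t)t^{p-2}dt=\frac{1+p(r-1)-r^p}{p(1-p)}\ge0 .$$

For any $a>0$ put $r_j=u_j/a$. Expand $u_j^p$ and $(1/T)^p$ about $a$, and apply (4) to $g=1$ and $g=S$. This gives

$$\frac{T^{1-p}-Q}{(1-p)a^p}=T-S+p\Big[HY-T\psi\Big(\frac1{aT}\Big)\Big],\qquad Y=v\sum_{j=0}^n\frac{c_j\psi(r_j)}{v-v_j}.\tag{5}$$

It remains to estimate the alternating sum $Y$ for a suitable $a$.

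## 4 Error analysis of the interpolant

### 4.1 Nodes and weights

Write $x=\cos\theta$ and $\zeta=\sqrt\lambda\tan\theta\ge\sqrt v$. Introduce the Prüfer angle $\varphi$ by

$$P=\sqrt S\cos\varphi,\qquad\sin\theta\,P_x=\sqrt{\lambda S}\sin\varphi,$$

with $\varphi=0$ at $x=1$. Put $u=1/S$ and $\xi=\zeta-\sin\varphi\cos\varphi$. Then $H=S\sin\varphi\cos\varphi/\zeta$ and $\xi=\zeta R/S>0$. Legendre's equation gives

$$\frac{d\varphi}{d\theta}=\frac{\sqrt\lambda\,\xi}\zeta,\quad\frac{d\zeta}{d\varphi}=\Big(1+\frac{\zeta^2}\lambda\Big)\frac\zeta\xi,\quad\frac{d\log u}{d\varphi}=\frac{2\sin^2\varphi}\xi,\quad\frac{d\log v}{d\varphi}=\frac2\xi.\tag{6}$$

The node $v_j$ corresponds to $\varphi=j\pi/2$.

Let $0=z_0<z_1<\cdots$ be the nonnegative zeros of $J_0J_1$. For fixed $j$, the Mehler–Heine formula [11, §8.1] gives, as $n\to\infty$,

$$v_j\to z_j^2,\qquad u_j\to u_j^\infty:=\big(J_0(z_j)^2+J_1(z_j)^2\big)^{-1}.$$

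We use the tabulated values $z_1^2=5.783\ldots$, $u_1^\infty=3.710\ldots$ and $u_2^\infty=6.164\ldots$.

**Lemma 2.** *We have*

$$4.8\le v_1\le5.79,\qquad v_2\ge2v_1,\qquad\tfrac{10}3\le u_1\le3.72,\qquad u_2\ge5 .$$

*Moreover $v_{j+1}-v_j\ge1.5$ for $j\ge1$, and $|H|\le R/5$ for $v\ge v_1$.*

*Proof.* The function $\varphi(\zeta)$ solves

$$\frac{d\varphi}{d\zeta}=\frac{1-\sin\varphi\cos\varphi/\zeta}{1+\zeta^2/\lambda},\qquad\varphi(0)=0 .$$

Along solutions the right side is positive, so it increases with $\lambda$. Near the singular point $\zeta=0$ it decreases with $\varphi$. By comparison, $\varphi(\zeta)$ increases with $n$, and so $\xi(\varphi)$ decreases with $n$. Since $u(0)=1$ and $v\sim4\varphi^2$ as $\varphi\to0$, (6) shows that $u_1,u_2,v_1$ and $v_2/v_1$ increase with $n$. For $n=3$ we have $(v_1,v_2,u_1,u_2)=(4.8,\,9.6,\,10/3,\,5)$. With the limits above, this proves the displayed bounds.

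For $v\ge v_1$ we have $\zeta\ge2$, so $d\varphi/d\theta\le\frac54\sqrt\lambda$. Consecutive nodes in this range therefore differ in $\theta$ by at least $2\pi/(5\sqrt\lambda)$. Hence

$$v_{j+1}-v_j\ge\lambda\sin^2(\theta_{j+1}-\theta_j)\ge12\sin^2\frac{2\pi}{5\sqrt{12}}>1.5 .$$

Finally, $|H|/R=|\sin\varphi\cos\varphi|/\xi$. This is at most $1/(2\zeta+1)\le1/5$ where $H\le0$. Where $H>0$ we have $v\ge v_2$, so it is at most $1/(2\zeta-1)\le1/5$. ∎

The next lemma says that $u_j^2$ is nearly proportional to $v_j$. At the Gauss nodes, bounds of this kind are due to Förster and Petras [12]. We also need them at the Lobatto nodes and in between.

**Lemma 3.** *There is $\kappa=\kappa_n>0$ such that the function $\delta$ defined by $R^{-2}=\kappa(v+\delta)$ satisfies*

$$-0.27\le\delta\le0.88\qquad(v_1\le v\le\lambda).$$

*In particular, for $j\ge1$ we have $u_j^2=\kappa(v_j+\delta_j)$ with $\delta_j=\delta(v_j)$, and $v_j\le1.06\,(v_j+\delta_j)$.*

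*Proof.* Let

$$F=\sqrt v\Big[\Big(1-\frac1{8v}\Big)R+\frac M{2v}\Big],\qquad M=\Big(1-\frac{3+6x^2}{8v}\Big)P^2+\frac H2 .$$

On differentiating by (2), the terms in $R$ and $H$ cancel, and

$$F'=\frac{21+6x^2}{32}\,v^{-5/2}P^2 .$$

Put $Z=\sqrt S\sin\varphi$. Then $H=PZ/\zeta$ and $R=P^2+Z^2-PZ/\zeta$, where $\zeta^{-2}=x^2/v\le1/4.8$. The discriminants of the quadratic forms $R-M$ and $M+R/50$ in $(P,Z)$ show that both forms are nonnegative. Completing the square gives $R\ge0.947P^2$. Consequently

$$1-\frac{0.135}v\le\frac F{\sqrt v\,R}\le1+\frac3{8v},\qquad0\le\frac{F'}F\le v^{-3}.$$

With $\kappa=F(\lambda)^{-2}$ we obtain

$$\Big(1-\frac{0.135}v\Big)^2\le1+\frac\delta v\le e^{1/v^2}\Big(1+\frac3{8v}\Big)^2 .$$

This proves the lower bound. It also proves the upper bound for $v\ge9.6$, hence for $v\ge v_2$. On $[v_1,v_2]$ we have $(\sqrt vR)'=H/(2x^2\sqrt v)\le0$. So $\delta/v$ increases there, and the upper bound persists. ∎

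Let $K$ be the continuous function on $[1,\infty)$ with $K(1)=0$, slope $(-1)^j$ on $(u_j,u_{j+1})$, and slope $0$ after $u_n$. For even $i<n$ and continuously differentiable $g$,

$$\sum_{j\ge i}c_jg(u_j)=g(u_i)-\int_{u_i}^\infty g'\,dK.\tag{7}$$

Since $\mathcal G$ and $\mathcal L$ have the same mass, taking $g(u)=u$ gives $K(u_n)=1$.

**Lemma 4.** *We have $0\le K\le3$ and $0=K(u_0)\le K(u_2)\le K(u_4)\le\dots\le1$.*

*Proof.* Put $\Delta_j=u_{j+1}-u_j$ and $\chi=u/\xi$. By (6),

$$\Delta_j=\int_{j\pi/2}^{(j+1)\pi/2}2\chi\sin^2\varphi\,d\varphi,\qquad\frac{d\log\chi}{d\varphi}\le-\frac{\sin\varphi\cos\varphi}{\xi^2}.$$

Let $j<n$ be odd and $0<t<\pi/2$. At $\varphi=j\pi/2\mp t$, the product $\sin\varphi\cos\varphi$ equals $\pm\sin t\cos t$, and $\xi$ is smaller at the first point. Integrating the differential inequality gives $\chi(j\pi/2+t)\le\chi(j\pi/2-t)$. Hence $\Delta_j\le\Delta_{j-1}$. This proves the monotonicity of $K(u_{2i})$ and $K\ge0$. The last of these values is at most $K(u_n)=1$.

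For the upper bound, note that $\chi=1/(\zeta R)=x\sqrt{\kappa(1+\delta/v)}$. Lemma 3 gives, for $1\le j<n$,

$$\frac\pi2x_{j+1}\sqrt{\kappa\Big(1-\frac{0.27}{v_j}\Big)}\le\Delta_j\le\frac\pi2x_j\sqrt{\kappa\Big(1+\frac{0.88}{v_j}\Big)}.\tag{8}$$

So for even $j$ with $2\le j<n$,

$$\Delta_j-\Delta_{j-1}\le\frac\pi2\sqrt\kappa\Big(\frac{0.44}{v_j}+\frac{0.14}{v_{j-1}}\Big).$$

Also $\sqrt\kappa\le3.72/\sqrt{4.53}<1.75$. By (3), these bounds sum to at most $\frac\pi2\cdot1.75\cdot0.09<0.25$. Therefore $K\le\Delta_0+0.25<3$. ∎

Decomposing a function into its level sets, we obtain two consequences of Lemma 4. If $\eta\ge0$ is nonincreasing on $[1,\infty)$, then

$$0\le\int_1^\infty\eta\,dK\le\int_1^4\eta\,du.\tag{9}$$

If $\eta\ge0$ is unimodal on an interval $I$, then

$$\int_I\eta\,dK\le3\max_I\eta.\tag{10}$$

### 4.2 The remainder function

Put

$$\Gamma=\frac\psi{(1-r)^2},\qquad f=\frac\psi{1-r^2},\qquad\beta=\frac\psi{r^2},\qquad B=\max_{r\ge1}\beta .$$

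A subscript $1$ on these functions refers to $p=1$, where $\psi_1(r)=r\log r-r+1$. From the integral defining $\psi$, we have $\psi\ge\psi_1$ on $(0,1]$ and $\psi\le\psi_1$ on $[1,\infty)$.

**Lemma 5.**

1. *$\Gamma$ decreases, $r\Gamma$ increases, $\Gamma(1)=\frac12$, and $r^2\Gamma(r)\le\frac14(1+r)^2$.*
2. *$f$ is convex and decreasing on $[0,2]$, with $f(0)=1/p$. On $(0,\infty)$ we can write $-f'=\eta_1-\eta_2$, where $\eta_1,\eta_2$ are nonnegative and nonincreasing and $\eta_2\le0.04$.*
3. *$\beta$ increases on an interval $[1,r^*]$ and then decreases. On $[r^*,\infty)$ the function $-\beta'$ is unimodal and at most $0.1011B$.*
4. *$(r+2)\Gamma(r)\ge9.25B$ for $0<r\le5$.*

*Proof.* The Stieltjes representation of $r^p$ gives

$$\Gamma(r)=\int_0^\infty\frac{d\mu(t)}{r+t},\qquad d\mu=\frac{\sin\pi p}{\pi p(1-p)}\,\frac{t^p\,dt}{(1+t)^2}.$$

This gives the two monotonicity statements in (1).

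The maximum of $\beta_1$ on $[1,\infty)$ is attained where $r\log r=2(r-1)$. This point exceeds $4.92$, and the maximum equals $(r-1)/r^2$ there. Hence $\beta\le\beta_1<0.162$ on $[1,\infty)$. The last bound in (1) follows from $r\Gamma\le\frac12$ for $r\le1$, from $\Gamma\le\frac12$ for $1\le r\le2.4$, and from $\beta<0.162$ for $r\ge2.4$.

(2) We have $f=\int f_t\,d\mu$ with $f_t=(1-r)/((1+r)(r+t))$. For $r\le1$ we have $f_t'<0$. For $r\ge1$,

$$(r+t)f_t'=\frac{r-1}{(r+1)(r+t)}-\frac2{(1+r)^2}\le\frac{r^2-2r-1}{r(1+r)^2}\le0.08 .$$

Thus $f_t'<0$ on $(0,2]$ and $f_t'\le0.08/(1+t)$. At infinity $f_t'$ tends to $0$ from above.

For $t\ne1$, partial fractions show that $f_t''$ vanishes only where $2(r+t)^3=(1+t)(1+r)^3$, hence at most once. So $f_t'$ increases to a positive maximum beyond $r=2$ and then decreases to $0$. This proves the first claim and

$$\int_0^\infty(f'')_-\,dr\le0.08\,\Gamma(1)=0.04 .$$

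Take $\eta_1(r)=\int_r^\infty(f'')_+$ and $\eta_2(r)=\int_r^\infty(f'')_-$.

(3) Both $\beta'$ and $\beta''$ are combinations of three powers of $r$, so each has at most two positive zeros. Since $\beta(1)=\beta'(1)=\beta(\infty)=0$, the second zero $r^*$ of $\beta'$ is the point of maximum. One zero of $\beta''$ lies in $(1,r^*)$, so at most one lies beyond. Finally, $\Gamma'/\Gamma\ge-1/r$ gives

$$-\frac{\beta'}\beta\le\frac{r-3}{r(r-1)}\le5-2\sqrt6<0.1011 .$$

(4) We show that $\beta(s)\le0.108(r+2)\Gamma(r)$ for all $s\ge1$. This suffices because $9.25\cdot0.108<1$.

If $s<r\le5$, then $\Gamma(s)\le r\Gamma(r)/s$. So

$$\beta(s)\le\frac{(s-1)^2}{s^3}\,r\Gamma(r)\le\frac4{27}\,r\Gamma(r)\le0.108(r+2)\Gamma(r).$$

If $s\ge r$, then $\Gamma(s)/\Gamma(r)$ is the mean of the nondecreasing function $t\mapsto(r+t)/(s+t)$ under the normalized measure $d\mu/(r+t)$. Passing to $p=1$ reweights this measure by the increasing factor $t^{1-p}$. By Chebyshev's integral inequality, $\Gamma(s)/\Gamma(r)\le\Gamma_1(s)/\Gamma_1(r)$. Jensen's inequality gives

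$$\Gamma_1(r)=\int_0^1\frac{(1-t)\,dt}{1+t(r-1)}\ge\frac3{2(r+2)} .$$

Hence $\beta(s)\le\beta_1(s)\Gamma(r)/\Gamma_1(r)\le0.162\cdot\frac23(r+2)\Gamma(r)$, as required. ∎

### 4.3 The interpolation inequality

**Lemma 6.** *For $n\ge3$ and $0<p<1$ we have $0\le Q\le T^{1-p}$ on $[-1,1]$.*

*Proof.* By symmetry and continuity we may assume $v_k<v<v_{k+1}$.

Split the sum for $Q$ in (4) into $j\le k$ and $j>k$. Each part alternates in sign, and the term nearest to $v$ contributes positively to $Q$. The terms decrease in size away from $v$; for $j>k$ this holds because $u_j/v_j$ decreases. Thus $Q\ge0$. For the upper bound we distinguish two cases.

**Case $k\ge1$.** Take $a=1/R$ in (5). Then $a\ge u_k$, because $R\le S$ when $k$ is even and $R$ decreases on the interval when $k$ is odd. By Lemmas 5(1) and 2,

$$T\psi(R/T)\le\frac{H^2}{2R}\le\frac{|H|}{10}.$$

Since $T-S=|H|-H$, it is enough to prove

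$$Y\ge0.1\quad(k\text{ even}),\qquad pY\le1.9\quad(k\text{ odd}).\tag{11}$$

Put $\rho=v/(v+\delta)$ and $e_j=\delta-\delta_j$ for $j\ge1$, where $\delta=\delta(v)$. From $(v+\delta)(1-r_j^2)=v-v_j+e_j$ we obtain the exact decomposition

$$Y=2\psi(r_0)+\rho\Big[\sum_{j\ge1}c_jf(r_j)+E\Big],\qquad E=\sum_{j\ge1}c_j\gamma_j\Big(e_j+\frac{e_j^2}{v-v_j}\Big).\tag{12}$$

Here, by Lemmas 5(1) and 3,

$$\gamma_j=\frac{r_j^2\,\Gamma(r_j)}{(1+r_j)^2(v_j+\delta_j)}\le\frac{0.265}{v_j}.$$

We first bound $(-1)^{k+1}E$ from above. Put $t_j=(-1)^{j+k+1}e_j$, so that $|t_j|\le1.15$. The quadratic terms with $j=k,k+1$ enter with a negative sign. For all other $j$ we have $|v-v_j|\ge1.5$. So the $j$-th term is at most $1.767\,m_j\gamma_j(t_j)_+$.

For one parity of $j$ we have $(t_j)_+\le\delta+0.27$, and for the other $(t_j)_+\le0.88-\delta$. By (3), the sum of $m_j\gamma_j$ over either parity is at most $0.1325$. Therefore

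$$(-1)^{k+1}E\le1.767\cdot1.15\cdot0.1325<0.27 .$$

Next apply (7) with $i=0$ to $g(u)=f(u/a)$, and use (9) and Lemma 5(2). This gives

$$-f(r_0)-0.12r_0\le\sum_{j\ge1}c_jf(r_j)\le-f(4r_0)+0.12r_0 .$$

If $k$ is even, then $r_0\le1/5$, $\rho\le1.03$ and $f(r_0)\ge\psi_1(1/5)/0.96>0.498$. Since $\psi(r_0)\ge0.96f(r_0)$, (12) yields

$$Y\ge(1.92-1.03)\cdot0.498-1.03\,(0.024+0.27)>0.14 .$$

If $k$ is odd, then $r_0\le0.3$ and $0.84\le\rho\le1.06$. Put $y=pf(4r_0)$. Then $y\ge pf(1.2)\ge-0.046$. Convexity gives $p\psi(r_0)\le pf(r_0)\le\frac34+\frac y4$. Hence

$$pY\le\frac32-\Big(\rho-\frac12\Big)y+1.06\,(0.036+0.27)<1.86 .$$

This proves (11).

**Case $k=0$.** Here $T=S$. Take $a=1/S\in(1,u_1)$ in (5). We must show $Y\ge0$, that is,

$$\frac{2\psi(r_0)}v+\frac{2\psi(r_1)}{v_1-v}\ \ge\ W:=\sum_{j\ge2}\frac{c_j\psi(r_j)}{v_j-v}.\tag{13}$$

Put $\sigma=v/v_1$. The product formula for $P^2$ gives $P^2\le(1-\sigma)^2$. Integrating $(vS)'=P^2$, we find

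$$\frac1a\le1-\sigma+\frac{\sigma^2}3\le1-\frac{2\sigma}3 .$$

By Lemma 5(4), $\psi(r_j)\ge9.25B(u_j-a)^2/(a(u_j+2a))$ for $j=0,1$. The Cauchy–Schwarz inequality then bounds the left side of (13) from below by

$$\frac{18.5B(u_1-1)^2}{a^2v_1\Phi},\qquad\Phi=2+\Big(1-\frac{2\sigma}3\Big)\big(\sigma+(1-\sigma)u_1\big).\tag{14}$$

For the right side, Lemma 3 gives

$$\frac{a^2}\kappa W=\underbrace{\sum_{j\ge2}c_j\beta(r_j)}_{\mathbf I}+\underbrace{\sum_{j\ge2}c_j\beta(r_j)\frac v{v_j-v}}_{\mathbf{II}}+\underbrace{\sum_{j\ge2}c_j\beta(r_j)\frac{\delta_j}{v_j-v}}_{\mathbf{III}} .$$

Let $\hat\beta$ equal $B$ on $[1,r^*]$ and $\beta$ afterwards. Both $\hat\beta$ and $\hat\beta-\beta$ are nonnegative and nonincreasing. By Leibniz's test, replacing $\beta$ by $\hat\beta$ can only increase a partial sum of $\mathbf I$, and every such partial sum is at most $2B$. Now (7), (10) and Lemma 5(3) give

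$$\mathbf I\le B\,(1+0.304/a).$$

Summation by parts and $v_2\ge2v_1$ give

$$\mathbf{II}\le\frac{2Bv}{v_2-v}\le\frac{2B\sigma}{2-\sigma}.$$

Finally, by (3),

$$\mathbf{III}\le\frac{2B}{2-\sigma}\Big[\frac{0.88}4+0.27\Big(\frac12-\frac2{5.79}\Big)\Big]\le\frac{0.524B}{2-\sigma}.$$

Adding these bounds and using $\kappa\le1.06u_1^2/v_1$, we obtain

$$W\le\frac{1.06Bu_1^2}{a^2v_1}\cdot\frac{3.14+0.5\sigma}{2-\sigma}.$$

By (14), it remains to check

$$(3.14+0.5\sigma)\,\Phi\le17.45\,(2-\sigma)(1-1/u_1)^2\qquad\big(0\le\sigma\le1,\ \ \tfrac{10}3\le u_1\le3.72\big).$$

The left side minus the right side is convex in $u_1$. It is also convex in $\sigma$, because $\Phi_\sigma\ge-5.2$ and $\Phi_{\sigma\sigma}\ge3.1$. So it suffices to check the four corners:

| $(\sigma,u_1)$ | $(0,\frac{10}3)$ | $(1,\frac{10}3)$ | $(0,3.72)$ | $(1,3.72)$ |
|---|---|---|---|---|
| left side, at most | 16.75 | 8.50 | 17.97 | 8.50 |
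| right side, at least | 17.10 | 8.55 | 18.65 | 9.32 |

This proves (13). ∎

## 5 The minimizers

### 5.1 Only two rules can be optimal

**Theorem 7.** *Let $n\ge3$ and let $\nu$ be a rule. There is $\alpha\in[0,1]$ with $\nu(x^{2n})=\alpha\mathcal G(x^{2n})+(1-\alpha)\mathcal L(x^{2n})$, and for every $0<p\le1$,*

$$C_p(\nu)\ge\alpha C_p(\mathcal G)+(1-\alpha)C_p(\mathcal L).$$

*Equality holds only for $\nu=\mathcal G$ and $\nu=\mathcal L$. In particular, $C_p$ attains its minimum, and every minimizer is $\mathcal G$ or $\mathcal L$.*

*Proof.* The existence of $\alpha$ follows from $\nu(P^2)\ge0=\mathcal G(P^2)$ and $\nu(S-P^2)\ge0=\mathcal L(S-P^2)$. Thus $\nu$ and $\alpha\mathcal G+(1-\alpha)\mathcal L$ agree on polynomials of degree at most $2n$.

For $p<1$, Lemmas 1 and 6 give

$$C_p(\nu)\ge\Big(\frac\lambda2\Big)^{1-p}\nu(T^{1-p})\ge\Big(\frac\lambda2\Big)^{1-p}\nu(Q)=\alpha C_p(\mathcal G)+(1-\alpha)C_p(\mathcal L).$$

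Letting $p\to1$ in $(Q-1)/(1-p)\le(T^{1-p}-1)/(1-p)$ shows that the interpolant of $\log S$ is at most $\log T$. The same chain of inequalities, with logarithms, then applies to $C_1$.

In the case of equality, Lemma 1 forces $y_i\in\mathcal Z$ and $w_i=2/(\lambda S(y_i))$ for all $i$. A measure on $\mathcal Z$ is determined by its moments up to degree $2n$, so $\nu=\alpha\mathcal G+(1-\alpha)\mathcal L$. The values of the weights then force $\alpha\in\{0,1\}$. ∎

### 5.2 The critical exponent

The choice between the two rules depends on the sign of

$$D_n(p)=\sum_jc_ju_j^p=\Big(\frac\lambda2\Big)^p\big(C_p(\mathcal L)-C_p(\mathcal G)\big),\qquad0<p<1 .$$

Its Bessel counterpart is

$$D_\infty(p)=\lim_{i\to\infty}\Big(2\sum_{j<i}(-1)^j(u_j^\infty)^p+(-1)^i(u_i^\infty)^p\Big).$$

**Theorem 8.**

1. *If $0<p\le3/5$, then $\mathcal G$ is the unique minimizer of $C_p$ for every $n\ge3$.*
2. *The function $D_\infty$ has exactly one zero $p^*$ in $(0,1)$, and $0.6<p^*<0.78$.*
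3. *For every sufficiently large $n$ there is $p_n$ such that the unique minimizer of $C_p$ is $\mathcal G$ for $0<p<p_n$ and $\mathcal L$ for $p_n<p\le1$. Moreover $p_n\to p^*$.*

*Proof.* Since $K(u)=u-1$ on $[1,3]$, formula (7) and an integration by parts give, for $1\le h\le3$,

$$D_n(p)=2-h^p-p(1-p)\int_h^\infty(K+1-h)\,u^{p-2}du.\tag{15}$$

Taking $h=1$, we see that $|D_n|\le2$ and

$$d_n(p):=\frac{D_n(p)}{p(1-p)}=\frac1p-\int_1^\infty(K-1)\,u^{p-2}du.\tag{16}$$

As $K=1$ after $u_n$, this extends to $p=1$, where $d_n(1)=\frac\lambda2(C_1(\mathcal L)-C_1(\mathcal G))$. On $[1,u_n]$ the slopes of $K$ are $\pm1$. So a peak or valley at distance $t$ from a given level encloses an area $t^2$ with that level.

(1) By Lemma 4, each excursion of $K$ above level $2$ has area at most $1$. Consecutive excursions are separated by an area at least $1$ below that level. Thus $\int_3^\tau(K-2)\,du\le1$ for all $\tau\ge3$. Since $u^{p-2}$ decreases, (15) with $h=3$ gives

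$$D_n(p)\ge2-3^p\Big(1+\frac{p(1-p)}9\Big)\ge2-\frac{37}{36}\,3^{3/5}>0.013 .$$

(2) As $n\to\infty$, $K$ converges pointwise to the function $K_\infty$ built from the $u_j^\infty$, which inherits Lemma 4. By dominated convergence, $D_n\to D_\infty$ on $(0,1)$, and (15) and (16) hold for $n=\infty$.

Since $J_0(z)^2+J_1(z)^2\sim2/(\pi z)$, Lemma 3 with $n\to\infty$ and then $j\to\infty$ gives $\kappa_n\to\pi^2/4$. By (8), all gaps $u^\infty_{j+1}-u^\infty_j$ are at least $2.39$. Also $K_\infty(u_2^\infty)=2u_1^\infty-1-u_2^\infty>0.25$. So after $u=1$ the valleys of $K_\infty$ lie in $[0.25,1]$, and its peaks are at least $2.64$.

It follows that $\int_{2.44}^\tau(K_\infty-1.44)\,du\ge0$ for all $\tau\ge2.44$. By (15), $D_\infty(p)\le2-2.44^p$, which is negative for $p\ge0.78$. By part (1), $D_\infty(0.6)>0$.

The same comparison of areas shows that $\int_I(K_\infty-1)\,du\ge-1$ for every bounded interval $I$. The weight $u^{p-2}\log u$ is unimodal on $[1,\infty)$ and at most $1/e$. Therefore

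$$d_\infty'(p)=-\frac1{p^2}-\int_1^\infty(K_\infty-1)\,u^{p-2}\log u\,du\le-1+\frac1e<0 .$$

So the zero is unique.

(3) Take $n$ so large that $\kappa_n\ge2.4$. Let $i$ be the largest index with $x_i\ge0.95$, and put $U=u_i$. The zeros of $P$ become dense, so $x_i\to0.95$. By Lemma 3, $U\to\infty$ while $u_n/U$ stays bounded.

By (8), the peaks of $K$ on $[1,U]$ are at least $2.2$. Hence $\int_{2.1}^\tau(K-1.1)\,du\ge0$ for $2.1\le\tau\le U$. Using $K\ge0$ on the rest of the range, we obtain

$$d_n(p)\le\frac1p+\log2.1+\log\frac{u_n}U-0.1\int_{2.1}^Uu^{p-2}du .$$

The right side tends to $-\infty$ as $(n,p)\to(\infty,1)$. So there is $p_0\in(p^*,1)$ such that $d_n<0$ on $[p_0,1]$ for all large $n$.

On $[3/5,p_0]$, both $d_n\to d_\infty$ and $d_n'\to d_\infty'$ uniformly, by dominated convergence. For large $n$, therefore, $d_n$ is strictly decreasing there and has a single zero $p_n$, with $p_n\to p^*$. Part (1) and Theorem 7 complete the proof. ∎

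### 5.3 Cubes and grids

In this subsection $n\ge3$ and $0<p<1$. We write $\nu^*$ for a minimizer of $C_p$.

**Corollary 9.** *Among positive rules on $[-1,1]^d$ that are exact for polynomials of degree at most $2n-1$ in each variable, the tensor power of $\nu^*$ minimizes $\sum_iw_i^p$. It is the only minimizer if $D_n(p)\ne0$.*

*Proof.* Put

$$q=Q-\frac{D_n}{n+1}P^2\quad\text{if }D_n\ge0,\qquad q=Q-\frac{|D_n|}n(S-P^2)\quad\text{if }D_n<0 .$$

Then $\mathcal G(q)=\mathcal L(q)$, so $q$ has degree at most $2n-1$. Also $q=T^{1-p}$ at the nodes of $\nu^*$. Since $|D_n|\le2$ and $S\le S^{1-p}\le T^{1-p}$, Lemma 6 gives $|q|\le T^{1-p}$.

Products of the polynomials in Lemma 1 show that the weight at a node $(y_{i1},\dots,y_{id})$ is at most $\prod_l2/(\lambda T(y_{il}))$. Hence

$$\sum_iw_i^p\ge\Big(\frac\lambda2\Big)^{d(1-p)}\sum_iw_i\prod_lq(y_{il})=C_p(\nu^*)^d .$$

If $D_n\ne0$, equality forces each coordinate of each node to be a node of $\nu^*$. Exactness then determines the weights. ∎

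**Corollary 10.** *Suppose $D_n(p)\ne0$. Consider problem (1) for the moments of degree at most $2n-1$, on finite subsets of $[-1,1]$ whose fill distance tends to zero, with $\epsilon\to0$. Then its global minimizers converge weakly to $\nu^*$.*

*Proof.* By strict concavity, each minimizer has at most $2n$ nonzero weights. Along a subsequence the nodes and weights converge. The limit is a rule, and its cost is at most the lower limit of the costs, because merging nodes lowers $C_p$.

Conversely, let $\mathcal G'$ be the $2n$-point Gauss rule and $0<\tau<1$. Move the nodes of $(1-\tau)\nu^*+\tau\mathcal G'$ to the nearest grid points. Restore exactness by correcting the $2n$ weights of the second part. The Vandermonde system is invertible, so the corrections tend to zero and the weights remain positive. The upper limit of the minimal costs is thus at most $C_p(\nu^*)+\tau^pC_p(\mathcal G')$. Let $\tau\to0$ and apply Theorem 7. ∎

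## 6 Examples

For $n=1$ the one-point Gauss rule is clearly optimal. For $n=2$ we have $4T=1+x^2+x^2|3x^2-1|$, and one checks that $(4-3x^2)T\ge1$ on $[-1,1]$. Lemma 1 gives $w_i\le(4-3y_i^2)/3$, so $\sum_iw_i^2\le2$. Jensen's inequality, with probabilities $w_i/2$, gives $C_p\ge2$ for $p<1$ and $C_1\ge0$. Equality requires all weights to equal $1$. So $\mathcal G$ is again the unique minimizer for every $p$.

The remaining figures are illustrations, computed without error control and not used in the proofs. For $n=2,3,4$ the entropy differences $d_n(1)$ are about $1.05$, $0.86$ and $0.73$, so the Gauss rule still wins at $p=1$ in these degrees. Summing the Bessel series gives $D_\infty(0.73)\approx0.01$ and $D_\infty(0.74)\approx-0.006$, which locates $p^*$ near $0.74$.

The values

$$u_j^\infty\approx1,\ 3.710,\ 6.165,\ 8.637,\ 11.103,\ \ldots$$

suggest why the transition occurs. For $j\ge1$ they are very close to the progression $\frac{\pi^2}4(j+\frac12)$. The Lobatto endpoint weight, however, is $1$ where the progression gives $1.234$. A concave cost rewards this unevenness, and above $p^*$ the reward outweighs the price of one more node.

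## 7 Conclusions

For polynomial exactness of odd degree on an interval, the nonconvex problem behind $\ell^p$ sparse quadrature has an explicit global solution. It has $n$ or $n+1$ nodes, whereas extreme points can have $2n$. It is the sparsest rule in every odd degree when $p\le3/5$. In high degree it is not the sparsest rule once $p>p^*$, although larger exponents are the ones preferred in [1] for speed.

These results concern global minimizers and do not say that FOCUSS reaches them. We have also not treated even degrees or other weight functions. The uniqueness of the switching exponent is proved only for large $n$, without an explicit bound on how large.
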